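# One Potential Suffices: A Short Proof of Sage's Block Composition Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sage platform of Lécuyer, Spahn, Vodrahalli, Geambasu, and Hsu trains models on a growing database while keeping a separate differential privacy (DP) budget for each block of data. Its main theorem states that capping every block at $(\epsilon_g,\delta_g)$ makes the whole interaction $(\epsilon_g,\delta_g)$-DP, even when queries, privacy parameters, block choices, and future data depend on past results. We prove this theorem directly from the definition of DP. The proof follows one number in $[0,1]$ through the interaction and shows that each round raises it, on average, by at most that round's $\delta$. It uses no privacy loss variable, densities, decomposition of measures, or prior composition result. It covers arbitrary $(\epsilon,\delta)$-DP queries, whereas the original argument needs a stronger property of them. It also shows that the cap on $\delta$ need only hold in expectation.

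## 1 Introduction

A company that retrains its models every day cannot charge them all to one privacy budget, because that budget would soon be gone. *Block composition* [1] charges each model only to the blocks of data it reads. Old blocks are eventually exhausted, and new ones replace them.

The challenge in proving this scheme private is *adaptivity*. A released model affects which model is trained next, on which blocks, and with what budget. It even affects what data users generate. Composition theorems that fix the privacy parameters in advance therefore do not apply.

Existing arguments take three main routes. The original proof [1] adds up privacy losses, and needs a bound on each loss that $(\epsilon,\delta)$-DP does not supply (§3.2). The second route simulates every query by randomized response and then removes the $\delta$'s by a coupling [5, 6]. The third, the most elementary complete route we know, proves a two-round composition lemma with an auxiliary measure, and then inducts over residual adversaries and residual budgets [2, 4].

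We present a proof that needs none of these constructions. Fix the event that the adversary uses as its test, and consider the *potential*

$$
\min\big\{1,\ e^{\text{unspent }\epsilon}\cdot P(\text{the event occurs if the remaining rounds use the other dataset})\big\}.
$$

At the start, the potential is at most the multiplicative term in the desired DP inequality. At the end, it is the indicator of the event. In between, the factor $e^{\epsilon_i}$ lost in round $i$ cancels against the drop in unspent budget, leaving only $\delta_i$. Summing over rounds proves the theorem.

The theorem is due to Lécuyer et al., and truncation at 1 is a device of Dwork and Lei [2]. Our contribution is the potential and the resulting proof. §4 compares it with earlier ones.

## 2 Background

### 2.1 Threat Model

An adversary $\mathcal A$ wants to learn whether one record is present in a data stream. It picks two versions of one block, and a hidden bit $b\in\{0,1\}$ selects the version that enters the database. The adversary chooses all queries and sees all answers. A *world* $\mathcal W$ generates the other blocks and may react to those answers. As in [1], both $\mathcal A$ and $\mathcal W$ depend on $b$ only through released answers.

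### 2.2 Differential Privacy

Datasets are multisets of records. Two datasets are *neighbors* if their symmetric difference has at most one element.

**Definition 1 (Differential Privacy).** Let $\epsilon\ge0$ and $\delta\in[0,1]$. A randomized query $\mathcal Q$ is $(\epsilon,\delta)$-DP if, for all neighbors $D,D'$ and all events $T$,

$$
P(\mathcal Q(D)\in T)\le e^{\epsilon}P(\mathcal Q(D')\in T)+\delta .
$$

A protocol with transcript $V^b$ is $(\epsilon,\delta)$-DP if, for every adversary, every event $S$, and both values of $b$,

$$
P(V^b\in S)\le e^{\epsilon}P(V^{1-b}\in S)+\delta .
$$

## 3 Block Composition Theory

We describe the protocol (§3.1), explain why privacy loss is the wrong quantity to track (§3.2), prove the theorem (§3.3), and record some extensions (§3.4). The proof depends only on §3.1 and Definition 1.

### 3.1 Interaction Protocol

Fig. 1 restates the protocol of [1, §4.3]. A *history* $v_{<i}=(v_1,\dots,v_{i-1})$ lists the answers released before round $i$.

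> **AdaptiveStreamBlockCompose**$(\mathcal A,b,r,\epsilon_g,\delta_g,\mathcal W)$
>
> First, $\mathcal A$ names a block index $k$. Then, for $i=1,\dots,r$:
>
> 1. A new block may be created. If it is block $k$, then $\mathcal A$ supplies neighbors $D_k^0,D_k^1$, and $D_k^b$ is stored. Any other block is filled with data $D(\mathcal W,v_{<i})$.
> 2. Having seen $v_{<i}$, $\mathcal A$ requests a set $\mathrm{blocks}_i$ of existing blocks, parameters $(\epsilon_i,\delta_i)$, and an $(\epsilon_i,\delta_i)$-DP query $\mathcal Q_i$.
> 3. Access control grants or denies the request, based on the requests so far.
> 4. If the request is granted, $v_i$ is the result of running $\mathcal Q_i$, with fresh coins, on the union of the requested blocks. Otherwise $v_i=\bot$.
>
> The transcript is $V^b=(v_1,\dots,v_r)$.

**Figure 1. The Sage Interaction Protocol.**

**Charges.** The *charge* of round $i$ to block $j$ is

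$$
(\epsilon_i^j,\delta_i^j)=
\begin{cases}
(\epsilon_i,\delta_i)&\text{if request } i\text{ is granted and } j\in\mathrm{blocks}_i,\\
(0,0)&\text{otherwise.}
\end{cases}
$$

A policy that also counts denied requests against the cap is more restrictive, so our result covers it too.

**Randomness.** Let $\omega$ collect all randomness other than the queries' fresh coins, including that of $\mathcal A$, $\mathcal W$, and the block creation schedule. Its distribution does not depend on $b$. Given $\omega$, the history $v_{<i}$ determines which blocks exist, the contents of those other than $k$, and the pair $D_k^0,D_k^1$ once supplied. It also determines request $i$ and whether it is granted. In particular, *the charges of round $i$ are fixed before $v_i$ is drawn.*

### 3.2 Limitations of Privacy Loss Accounting

The *privacy loss* of an answer is the logarithm of the ratio of its probabilities under $b=0$ and $b=1$. The proof in [1, §A.2] takes each query's absolute loss to be at most $\epsilon_i$ except with probability $\delta_i$, and applies a union bound. This property is known to be stronger than DP [12]. The authors acknowledge the difference and note that the mechanisms they deploy have the stronger property [1, §A.1].

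For general queries, the property can fail completely. Let $0<\delta<1$, and let a query report whether a fixed record is present, answering truthfully with probability

$$
p=\frac{e^\epsilon+\delta}{1+e^\epsilon}.
$$

Since $p\ge 1-p$ and $p=e^\epsilon(1-p)+\delta$, the query is $(\epsilon,\delta)$-DP. Yet on neighbors that differ in this record, its absolute loss is $\ln\frac{e^\epsilon+\delta}{1-\delta}>\epsilon$ *with probability one*. We therefore work with probabilities of events throughout.

### 3.3 Sage Block Composition

**Theorem 2 (Basic Composition for Sage Block Composition [1]).** *Suppose that for every block $j$, access control enforces*

$$
\sum_{i=1}^r\epsilon_i^j\le\epsilon_g
\qquad\text{and}\qquad
\sum_{i=1}^r\delta_i^j\le\delta_g .
$$

*Then* AdaptiveStreamBlockCompose$(\mathcal A,b,r,\epsilon_g,\delta_g,\mathcal W)$ *is $(\epsilon_g,\delta_g)$-DP.*

*Proof.* Fix $\omega$ and an event $S$. Write $\mathbb E_i^b$ for the average over $v_i$ when round $i$ is played with bit $b$ from a given history $v_{<i}$.

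**One round.** If request $i$ is granted and reads block $k$, its inputs under the two bits are neighbors. Otherwise, $v_i$ has the same distribution under both bits. In either case, every function $f$ of $v_i$ with values in $[0,1]$ satisfies

$$
\mathbb E_i^0 f\le e^{\epsilon_i^k}\,\mathbb E_i^1 f+\delta_i^k. \tag{1}
$$

Indeed, for indicators this is Definition 1 or an equality, and the general case follows from $f=\int_0^1\mathbf 1\{f>t\}\,dt$.

**The potential.** Let $q_i$ be the probability that the transcript ends in $S$ if the protocol continues from $(v_1,\dots,v_i)$ with bit $1$. Thus $q_r=\mathbf 1_S$, $\;q_{i-1}=\mathbb E_i^1q_i$, and $q_0=P(V^1\in S)$. Let $R_i=\epsilon_g-\sum_{t\le i}\epsilon_t^k$ be the unspent budget of block $k$, and set

$$
\Phi_i=\min\{1,\ e^{R_i}q_i\}.
$$

By (1), and because $R_i$ does not depend on $v_i$,

$$
\mathbb E_i^0\Phi_i-\delta_i^k
\;\le\; e^{\epsilon_i^k}\,\mathbb E_i^1\Phi_i
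\;\le\; e^{\epsilon_i^k+R_i}\,\mathbb E_i^1q_i
\;=\; e^{R_{i-1}}q_{i-1}.
$$

The left side is also at most $1$. Hence

$$
\mathbb E_i^0\Phi_i\le\Phi_{i-1}+\delta_i^k. \tag{2}
$$

**The sum.** Average (2) over the run with bit $0$, and add over $i$:

$$
\mathbb E\,\Phi_r(V^0)\;\le\;\Phi_0+\mathbb E\sum_{i=1}^r\delta_i^k(V^0_{<i}). \tag{3}
$$

Since $R_r\ge0$, we have $\Phi_r=\mathbf 1_S$, so the left side is $P(V^0\in S)$. The right side is at most $e^{\epsilon_g}P(V^1\in S)+\delta_g$. Averaging over $\omega$ gives the DP inequality in one direction, and exchanging the bits gives the other. ∎

**Why truncate?** Without the minimum, we would apply (1) to a function that can be as large as $e^{R_i}$, at an additive cost of $e^{R_i}\delta_i^k$. Truncation keeps the cost at $\delta_i^k$. It loses nothing, because the final quantity of interest is an indicator.

**Why does adaptive data cost nothing?** Two actual runs may collect very different data once their answers diverge. The proof only compares the two bits for one round, *from the same history*. There, all blocks other than $k$ agree.

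### 3.4 Expected Budgets, Endless Streams, and Other Extensions

The caps are used only after (3), so the same calculation applies to any access control policy.

**Corollary 3 (Expected $\delta$).** *Let $E$ and $\Delta$ be the total $\epsilon$ and $\delta$ charged to block $k$ in the run with bit $0$. Whether or not any caps are enforced, for every $\epsilon\ge0$ and every event $S$,*

$$
P(V^0\in S\text{ and }E\le\epsilon)\le e^\epsilon P(V^1\in S)+\mathbb E\Delta .
$$

*The same holds with the bits exchanged. In particular, Theorem 2 remains true if the cap on $\delta$ holds only in expectation under each bit.*

*Proof.* Define $R_i$ with $\epsilon$ in place of $\epsilon_g$. The potential $\Phi_r$ is nonnegative, and it equals $1$ when $V^0\in S$ and $E\le\epsilon$. Apply (3) and average over $\omega$. ∎

**Endless streams.** Theorem 2 also holds for $r=\infty$. By the finite case, the DP inequality holds on the algebra of events that depend on finitely many rounds. The inequality is preserved under increasing and decreasing limits of events. By the monotone class theorem, it holds on the $\sigma$-algebra they generate.

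**Late choice of the target.** The adversary need not name $k$ in advance. It may decide, as each block is created, whether to make that block its single target. Take the target's charges to be zero until then. Each round's charge is still determined by the history, and the charges still sum to those of one block, so the proof is unchanged.

**User-level privacy.** The proof uses two properties of neighbors: the relation is symmetric, and it is preserved when the same other blocks are joined to both datasets. Both hold when blocks are defined by user ID and neighbors differ in one user's data.

## 4 Related Work

**Block composition.** The protocol and Theorem 2 are from Lécuyer et al. [1]. So is the observation that rounds avoiding block $k$ behave identically under both bits, which underlies their reduction to block-level composition. We derive it directly in the first step of our proof. Ghazi et al. [10] obtain a related guarantee for adaptively changing databases from existing results on privacy filters. Henzinger, Safavi, and Vadhan [11] treat the more general setting of concurrent mechanisms with secret state, which our proof does not address.

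**Privacy filters.** Rogers et al. [5] introduced composition with adaptively chosen parameters and the filter that sums them. Their argument relies on the theorem of Kairouz, Oh, and Viswanath [6] that a DP query, on a fixed pair of neighbors, is a post-processing of randomized response. It then builds a simulated protocol and couples it to one with all $\delta_i=0$.

Feldman and Zrnic [7] and Whitehouse et al. [8] obtain strong composition filters from supermartingales built on likelihood ratios. The latter handle $\delta$ by splitting each output distribution into a mixture. Inequality (2) is also a supermartingale inequality, but it concerns a bounded function of an event's probability, so no ratios or splitting arise. Regehr et al. [9] give a general theory of residual budgets through privacy loss distributions and the Blackwell order. These works aim at sharper or more general bounds than Theorem 2.

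**Elementary composition proofs.** The closest work is that of Dwork and Lei [2] and Hartmann et al. [4]. Dwork and Lei compose two mechanisms with fixed parameters (see also [3, Appendix B]). They truncate the second round's bound at 1, and handle the first round with an auxiliary measure for the excess of one output distribution over $e^\epsilon$ times the other. Hartmann et al. extend that lemma and iterate it, applying an induction hypothesis to the residual adversary and residual budget left by each first answer. Their Theorem 7, which also permits output-dependent charges, implies Theorem 2 when combined with the observation from [1].

We keep Dwork and Lei's truncation, and our potential can be viewed as a closed form for what such an induction accumulates. Inequality (1) is the standard statement that DP also constrains randomized tests (cf. [6]). Even compared with the route of [2, 4] specialized to ordinary DP queries, our proof removes three things:

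1. **The auxiliary measure.** Only the queries' own output distributions appear.
2. **The two-round lemma and the recursion over protocols.** We fix one adversary, one budget, and one event, and never prove a residual interaction private. The only continuation probability is $q_i$, always under the same bit.
3. **The residual $\delta$ budget.** The potential contains no $\delta$. The charges are added once, in (3), which is why Corollary 3 is immediate.

## 5 Summary and Future Work

Sage's guarantee follows from applying the definition of DP once per round to $\min\{1,e^{R_i}q_i\}$ and adding the results. The argument covers all $(\epsilon,\delta)$-DP queries and all forms of adaptivity in the original protocol, with no loss in either parameter.

We have not treated the strong composition variants in the appendix of [1], for which filters such as [8] are available. A natural next step is to look for a function of $q_i$ and the unspent budget that gives an equally short proof of those bounds.

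## References

[1] M. Lécuyer, R. Spahn, K. Vodrahalli, R. Geambasu, and D. Hsu. Privacy accounting and quality control in the Sage differentially private ML platform. *SOSP*, 2019. arXiv:1909.01502.

[2] C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

[3] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

[4] V. Hartmann, V. Bindschaedler, A. Bentkamp, and R. West. Privacy accounting εconomics: Improving differential privacy composition via a posteriori bounds. *PoPETs*, 2022. arXiv:2205.03470.

[5] R. Rogers, A. Roth, J. Ullman, and S. Vadhan. Privacy odometers and filters: Pay-as-you-go composition. *NeurIPS*, 2016. arXiv:1605.08294.

[6] P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015. arXiv:1311.0776.

[7] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021. arXiv:2008.11193.

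[8] J. Whitehouse, A. Ramdas, R. Rogers, and Z. S. Wu. Fully adaptive composition in differential privacy. *ICML*, 2023. arXiv:2203.05481.

[9] M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat, and M. Lécuyer. Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.

[10] B. Ghazi et al. On the differential privacy and interactivity of Privacy Sandbox reports. arXiv:2412.16916, 2024.

[11] M. Henzinger, R. Safavi, and S. Vadhan. Concurrent composition for differentially private continual mechanisms. arXiv:2411.03299, 2024.

[12] S. P. Kasiviswanathan and A. Smith. On the 'semantics' of differential privacy: A Bayesian formulation. *Journal of Privacy and Confidentiality*, 2014.

## A Clarifications

**Output spaces.** Answers may lie in arbitrary measurable spaces. We use the usual convention that events, functions, and strategies are measurable, so that each round is a probability kernel from $(\omega,v_{<i})$ to $v_i$. The recursion $q_{i-1}=\mathbb E_i^1q_i$ then defines measurable functions. Every quantity averaged in (2) and (3) is bounded.

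**Histories of probability zero.** When $\delta>0$, the run with bit $0$ may reach a history that is impossible under bit $1$. This causes no difficulty, because $q_i$ is defined by *continuing the protocol* from that history, with no conditioning. The adversary, the world, and access control do not see $b$, and they act on a given history in the same way under both bits.

**Revealing the coins.** The proof fixes $\omega$, so the guarantee also holds if $\omega$ is published with the transcript. For an event $S$ about $(\omega,V^b)$, apply the proof to each section $\{v:(\omega,v)\in S\}$ and average over $\omega$.
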